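# Near-Optimal Network Size for Sample-Based Neural Approximation of Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shen, Ouyang, Yang, and Zhuang replaced a probabilistic constraint by a sigmoid network fitted to an empirical quantile, and established convergence without a rate. This article finds the rate up to logarithmic factors. Suppose that the constraints have Hölder smoothness $r\ge1$ in the $n$ decision variables, uniformly in the uncertainty, and that the distribution function of the largest constraint value grows linearly near the quantile. Among sigmoid networks of a suitable fixed depth with $W$ polynomially bounded parameters, the best uniform fit to the empirical quantile of $N$ samples has uniform error $O((\log^3W/W)^{1/\kappa}+N^{-1/2})$ in probability, where**

$$\kappa=\max\left\{1+\frac{n-1}{r},\ \frac{2nr}{(n+1)r-n+1}\right\}.$$

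**Both exponents are optimal for such networks. For $n\ge2$ and $r>1$, $\kappa$ is smaller than the exponent $n$ given by Lipschitz approximation. In contrast, one hidden layer with polynomially bounded output weights can need $\epsilon^{-n+o(1)}$ nodes for accuracy $\epsilon$, even for one affine constraint.**

***Index Terms*— Minimax rate, multilevel sampling, neural network model, probabilistic constraints, quantile function.**

## I. Introduction

A probabilistic constrained program (PCP) minimizes a cost over the decisions that satisfy uncertain constraints with a prescribed probability. That probability is seldom available in closed form, so it is usually estimated from samples.

The scenario approach imposes sampled constraints, possibly after discarding some of them [1], [2]. The sample average approach bounds the empirical violation frequency [3], [4]. Peña-Ordieres *et al.* [5] rewrote the constraint through a quantile and smoothed its empirical version. These approximations retain the sampled constraint functions.

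Shen *et al.* [6] instead fitted a sigmoid network to the empirical quantile. Their Theorem 1 states uniform convergence for suitable network parameters, and their Theorem 2 deduces convergence of optimal values and solutions. Neither says how many parameters or samples a given accuracy $\epsilon$ requires.

General approximation theory gives a partial answer. Smooth constraints yield a Lipschitz quantile function, but give no bound on its higher derivatives. Lipschitz approximation uses $O(\epsilon^{-n})$ sigmoid nodes [7], or $O(\epsilon^{-n/2})$ parameters in ReLU networks of polynomially growing depth [8]. Faster rates in neural quantile regression assume smoothness or compositional structure of the quantile function itself [9], [10]. For one affine constraint, the satisfaction probability is a mixture of half-space indicators, for which the exponent $2n/(n+1)$ is known [11], [12]. That result does not treat quantile functions or curved constraints.

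This article strengthens the convergence theorems of [6] in three ways.

1) Under quantitative smoothness and growth conditions (Assumption 3), $O(\epsilon^{-\kappa}\log^3(1/\epsilon))$ parameters and $O(\epsilon^{-2})$ samples suffice at a fixed depth. The constraints may be joint and nonconvex, and no derivative of a density is used.
2) Both counts are necessary at fixed depth with polynomially bounded parameters, the first up to logarithms.
3) The single-layer model of [6], with polynomially bounded output weights, cannot improve on the exponent $n$.

The exponent $\kappa$ changes form at $r=n-1$ and is at most $2$ from there on. For $n=10$, it equals $4$ when $r=3$ and $2$ when $r=9$, compared with $10$ in [7] and $5$ in [8]. To our knowledge, it has not been identified before.

Several ingredients are borrowed. The upper bound uses multilevel sampling [13] with selective refinement [14], finite-difference emulation of polynomials [7], and the median-of-shifts device of [15]. The exponent $(n-1)/r$ for a single smooth boundary appears in [16]. The lower bounds use nearly orthogonal ridge functions, as in [17], and a radial oscillating target, as in [18].

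Section II states the problem, and Section III gives the convergence results. Section IV constructs the network. Section V proves the lower bounds, and Section VI concludes.

## II. Problem Formulation

Let $\mathcal U\subseteq\mathcal I=[0,1]^n$ be compact, let $J:\mathcal U\to\mathbb R$ be continuous, and put $p=1-\alpha\in(0,1)$. The PCP is

$$\min_{u\in\mathcal U}J(u)\quad\text{s.t.}\quad\Pr\{h_j(u,\delta)\le0,\ j=1,\dots,n_h\}\ge p. \tag{1}$$

Each $h_j$ is continuous in $u$ and measurable in $\delta$. The optimal value is $J^*$, and the solution set is $A$. The data are independent copies $\delta_1,\dots,\delta_N$ of $\delta$.

For $r\ge1$, put $\gamma=(n-1)/r\in[0,n-1]$. Then

$$\kappa=\max\left\{1+\gamma,\ \frac{2n}{n+1-\gamma}\right\}\ge1. \tag{2}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n,n_h,r,\alpha$, and the constant $B$ below. They may change from line to line. The notation $\asymp$ means equality up to such constants, and $\|f\|_{\mathcal U}=\sup_{\mathcal U}|f|$.

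## III. Neural Approximation Approach

### A. Quantile Form of the Constraint

Define

$$\bar h=\max_jh_j,\qquad F(t,u)=\Pr\{\bar h(u,\delta)\le t\},\qquad Q(u)=\inf\{t:F(t,u)\ge p\}.$$

The constraint in (1) is equivalent to $Q(u)\le0$. Let $\tilde F_N(\cdot,u)$ be the empirical distribution function of the values $\bar h(u,\delta_i)$, and let $\tilde Q_N(u)$ be its $p$-quantile.

### B. Network Model

Let $\sigma(x)=1/(1+e^{-x})$. The model of [6] is

$$H(u)=\sum_{i=1}^S\beta_i\,\sigma(a_i\cdot u+b_i). \tag{3}$$

Let $\mathcal N_{W,D}$ consist of the feedforward networks with sigmoid hidden nodes, an affine output, at most $D$ hidden layers, and at most $W$ parameters, each of absolute value at most $W^D$. Connections may skip layers. Every connection and every threshold counts as one parameter. This class is compact in $C(\mathcal I)$, so we can choose

$$\hat H\in\arg\min_{H\in\mathcal N_{W,D}}\|H-\tilde Q_N\|_{\mathcal U}. \tag{4}$$

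The approximate program minimizes $J$ over $\{u\in\mathcal U:\hat H(u)\le0\}$. Its value is $\hat J$, and its solution set is $\hat A$.

### C. Convergence and Feasibility Analysis

The first two assumptions concern convergence, and the third concerns rates.

*Assumption 1:* For every $u\in\mathcal U$, $F(t,u)>p$ whenever $t>Q(u)$.

*Assumption 2:* Some point of $A$ is a limit of points $u\in\mathcal U$ with $Q(u)<0$.

*Assumption 3:* The $h_j$ are defined on $\mathcal I$, and the following hold for some $r\ge1$ and $B\ge1$, with $k=\lceil r\rceil-1$.

1) Every $h_j(\cdot,\delta)$ is $k$ times differentiable. Its derivatives of orders $1,\dots,k$ are bounded by $B$, and those of order $k$ are $(r-k)$-Hölder with constant $B$.
2) For all $u\in\mathcal I$ and $s\in\mathbb R$, we have $|Q(u)|\le B$ and

$$B^{-1}\min\{|s|,1\}\le|F(Q(u)+s,u)-p|\le B|s|. \tag{5}$$

*Remark 1:* Assumption 1 is weaker than the positive-density assumption of [6], and Assumption 2 is taken from [6]. Condition (5) holds for some $B$ if $\bar h(u,\delta)$ has a positive density that is jointly continuous on $\mathbb R\times\mathcal I$. By monotonicity, it suffices to check (5) for $|s|\le1$.

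*Remark 2:* Put $Z(u,\delta)=\bar h(u,\delta)-Q(u)$. Maxima and quantiles preserve a common Lipschitz constant. Under Assumption 3, the functions $h_j,\bar h,Q,\tilde Q_N$, and $Z$ are therefore $L$-Lipschitz in $u$ for the maximum norm, with $L=2nB$. Also, (5) gives $F(Q(u),u)=p$ and

$$\Pr\{|Z(u,\delta)|\le s\}\le2Bs,\qquad s\ge0. \tag{6}$$

The sampling error is controlled by standard arguments.

*Lemma 1:* Under Assumption 1, $Q$ is continuous on $\mathcal U$ and $\|\tilde Q_N-Q\|_{\mathcal U}\to0$ w.p.1. Under Assumption 3, for $1\le z\le cN$,

$$\Pr\{\|\tilde Q_N-Q\|_{\mathcal I}\le C\sqrt{z/N}\}\ge1-e^{-z}.$$

*Proof (Lemma 1):* Fix $s>0$ and $u_0\in\mathcal U$. Let $h^+$ and $h^-$ be the supremum and infimum of $\bar h(\cdot,\delta)$ over a neighborhood of $u_0$ in $\mathcal U$. By continuity and monotone convergence, a sufficiently small neighborhood satisfies

$$\Pr\{h^-\le Q(u_0)-s\}<p<\Pr\{h^+<Q(u_0)+s\}.$$

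On it, $Q$ is within $s$ of $Q(u_0)$. By the strong law, the same eventually holds for $\tilde Q_N$ w.p.1. Taking a finite subcover and a sequence $s\downarrow0$ proves the first assertion.

For the second, put $\mu=\sqrt{z/N}$ and $s=\pm K\mu$, where $K\ge1$ and $K\mu\le1$. Let $j^*$ be the least integer with $2^{-j^*}\le|s|$. For $v\in2^{-j}\{0,\dots,2^j-1\}^n$, put $I_v=\mathbb I\{Z(v,\delta)\le s\}$, and let $v^-$ be $v$ rounded down to the preceding grid. At $j=0$, set $I_{v^-}=0$.

For $j\le j^*$, (6) gives $\Pr\{I_v\ne I_{v^-}\}\le C2^{-j}$. Apply Bernstein's inequality and a union bound over $j$, $v$, and both signs. With probability at least $1-e^{-z}$, the empirical mean of each $I_v-I_{v^-}$ differs from its expectation by at most

$$C\left(\sqrt{2^{-j}(j+z)/N}+(j+z)/N\right).$$

Since $j^*\le1+\log_2(1/\mu)$, these bounds sum to at most $C'\mu$, where $C'\ge1$ does not depend on $K$. Choose $K=2BC'$. By (5), every $v$ in the finest grid satisfies

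$$\tilde F_N(Q(v)-K\mu,v)<p<\tilde F_N(Q(v)+K\mu,v).$$

Thus $|\tilde Q_N(v)-Q(v)|\le K\mu$. Lipschitz continuity extends the bound to $\mathcal I$. □

The main ingredient is the following bound, proved in Section IV.

*Lemma 2:* There is $D_0=D_0(n,n_h,r)$ such that, under Assumption 3, for $D\ge D_0$ and $W\ge2$,

$$\min_{H\in\mathcal N_{W,D}}\|H-Q\|_{\mathcal I}\le C\left(\frac{\log^3W}{W}\right)^{1/\kappa}.$$

**Theorem 1:** Let $\hat H$ be given by (4).

1) Under Assumption 1, for every $D\ge1$, $\|\hat H-Q\|_{\mathcal U}\to0$ w.p.1 as $N,W\to\infty$.
2) Under Assumption 3, for $D\ge D_0$, $W\ge2$, and $1\le z\le cN$, with probability at least $1-e^{-z}$,

$$\|\hat H-Q\|_{\mathcal U}\le\bar\epsilon:=C\left[\left(\frac{\log^3W}{W}\right)^{1/\kappa}+\sqrt{\frac zN}\right]. \tag{7}$$

*Proof (Theorem 1):* By (4),

$$\|\hat H-Q\|_{\mathcal U}\le\min_{H\in\mathcal N_{W,D}}\|H-Q\|_{\mathcal U}+2\|\tilde Q_N-Q\|_{\mathcal U}.$$

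Networks of the form (3) are dense in $C(\mathcal U)$ [19], and each belongs to $\mathcal N_{W,D}$ for large $W$. With Lemma 1, this proves part 1. Lemmas 1 and 2 prove part 2. □

Write $\mathcal U_s=\{u\in\mathcal U:Q(u)\le s\}$ and $\mathbb D(\hat A,A)=\sup_{u\in\hat A}\operatorname{dist}(u,A)$.

**Theorem 2:** Under Assumptions 1 and 2, $\hat J\to J^*$ and $\mathbb D(\hat A,A)\to0$ w.p.1 as $N,W\to\infty$. Under Assumption 3, the following hold on the event (7).

1) Every $u\in\mathcal U$ with $\hat H(u)\le-\bar\epsilon$ is feasible for (1).
2) Suppose that $J$ is $L_J$-Lipschitz and that $\operatorname{dist}(u,\mathcal U_s)\le K(Q(u)-s)_+$ for $u\in\mathcal U$ and $-s_0\le s\le0$. If $\bar\epsilon\le s_0$, then $|\hat J-J^*|\le KL_J\bar\epsilon$.
3) If, in addition, $J(u)\ge J^*+\mu\operatorname{dist}(u,A)^q$ on $\mathcal U_0$ for some $\mu,q>0$, then $\mathbb D(\hat A,A)\le K\bar\epsilon+(2KL_J\bar\epsilon/\mu)^{1/q}$.

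*Proof (Theorem 2):* The convergence argument follows [4], [5]. By Theorem 1, every point with $Q<0$ is eventually feasible for the approximate program. Assumption 2 then gives $\limsup\hat J\le J^*$. Every cluster point of approximate solutions has $Q\le0$ and cost at most $J^*$, so it lies in $A$. Compactness gives both limits.

On (7), the approximate feasible set lies between $\mathcal U_{-\bar\epsilon}$ and $\mathcal U_{\bar\epsilon}$, and part 1 is immediate. Projecting a point of $A$ onto $\mathcal U_{-\bar\epsilon}$ gives $\hat J\le J^*+KL_J\bar\epsilon$. Any $\hat u\in\hat A$ is within $K\bar\epsilon$ of some $v\in\mathcal U_0$. Hence

$$J^*\le J(v)\le\hat J+KL_J\bar\epsilon\le J^*+2KL_J\bar\epsilon,$$

which proves parts 2 and 3. □

## IV. Construction of the Network

The network stores local polynomial models of sampled constraints and searches for their quantile. It stores many coarse models and few accurate ones, each only where that constraint is near the quantile. The draws in this section serve to prove existence and are unrelated to the training sample.

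### A. Multilevel Test for the Quantile

First shift each $h_j(\cdot,\delta)$ by a constant so that $h_j(0,\delta)$ is clipped to $[-B-L-2,B+L+2]$. This leaves $F(t,u)$ unchanged for $|t|\le B+1$. It therefore preserves $Q$ and Assumption 3, and we may assume $|h_j|\le C$.

Let $\epsilon=2^{-\Lambda}$ for a sufficiently large integer $\Lambda$, and put $\Gamma=\epsilon\{0,\dots,2^\Lambda-1\}^n$. Let $w$ be the power of two with

$$\epsilon^{2/(n+1-\gamma)}\le w<2\epsilon^{2/(n+1-\gamma)}. \tag{8}$$

Then $w\ge\epsilon$. Put $\rho_\ell=2^{-\ell}$ and $\tau_\ell=\rho_\ell^r$. Let $\ell_0$ and $\ell_1$ be the largest integers with $\tau_{\ell_0}\ge w$ and $\tau_{\ell_1}\ge\epsilon$. We use the levels $\ell_0\le\ell\le\ell_1$, of which there are at most $\Lambda+1$.

For $u\in\Gamma$, let $u_\ell$ and $u^\circ$ be the lower corners of the half-open dyadic cells of sides $\rho_\ell$ and $w$ that contain $u$. Since $w\le\rho_{\ell_0}$, the point $u^\circ$ determines $u_{\ell_0}$.

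Expand the degree-$k$ Taylor polynomial of each $h_j(\cdot,\delta)$ at $u_\ell$ in monomials, and round its coefficients to $\epsilon\mathbb Z$. Let $P_\ell(u,\delta)$ be the maximum of the resulting polynomials at $u$. For some $C_0\ge1$,

$$|P_\ell(u,\delta)-\bar h(u,\delta)|\le C_0\tau_\ell. \tag{9}$$

Fix a power of two $C_1\ge2L+1$. There is an interval $I(u^\circ)$ of length $C_1w$, with endpoints in $\epsilon\mathbb Z$, that contains all values of $Q$ on the cell of $u^\circ$. Call $(u,t)$ *admissible* if $u\in\Gamma$ and $t\in I(u^\circ)\cap\epsilon\mathbb Z$. For such a pair, write $s=t-Q(u)$, so that $|s|\le C_1w\le1$.

Put $C_2=2L+4C_0+C_1$. Call $\delta$ *active* in the cell of $u_\ell$ if $|Z(u_\ell,\delta)|\le C_2\rho_\ell$, and let $R_\ell$ be the indicator of this event. Define

$$\begin{aligned}Y_{\ell_0}&=\mathbb I\{P_{\ell_0}\le t\}-\mathbb I\{Z(u^\circ,\delta)\le0\},\\ Y_\ell&=R_\ell\big(\mathbb I\{P_\ell\le t\}-\mathbb I\{P_{\ell-1}\le t\}\big),\qquad\ell>\ell_0.\end{aligned}$$

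The variable $Y_{\ell_0}$ vanishes when $|Z(u,\delta)|>|s|+C_0\tau_{\ell_0}+Lw$. By the choice of $C_2$, it follows that $Y_{\ell_0}=R_{\ell_0}Y_{\ell_0}$. Thus only active draws contribute at every level.

Let $M_\ell$ be the least power of two that is at least $C_4\tau_\ell\epsilon^{-2}\Lambda^2$, where $C_4\ge1$. With independent copies $\delta_{\ell,i}$ of $\delta$, set

$$G(u,t)=\sum_{\ell=\ell_0}^{\ell_1}\frac1{M_\ell}\sum_{i=1}^{M_\ell}Y_\ell(u,t,\delta_{\ell,i}).$$

*Lemma 3:* Put $C_3=2^rC_0$. For a sufficiently large constant $C_4$ and all small $\epsilon$, the draws can be fixed so that the following hold.

1) For every admissible pair with $|s|\ge4C_3\epsilon$, we have $sG(u,t)>0$.
2) In each cell of level $\ell$, at most $m_\ell=\lceil4BC_2\rho_\ell M_\ell\rceil$ of the draws $\delta_{\ell,i}$ are active.

*Proof (Lemma 3):* Since $C_2\ge L$, activity at level $\ell$ implies activity at level $\ell-1$. Let $\ell^*$ be the highest active level, or $\ell_0$ if there is none. The sum of the $Y_\ell$ telescopes, and $\Pr\{Z(u^\circ,\delta)\le0\}=p$. Hence

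$$\mathbb EG(u,t)=\Pr\{P_{\ell^*}\le t\}-p.$$

If $\ell^*<\ell_1$, inactivity at the next level gives $|Z(u,\delta)|\ge(C_2-L)\rho_{\ell^*+1}\ge2C_0\tau_{\ell^*}$. If $\ell^*=\ell_1$, then $C_0\tau_{\ell^*}\le C_3\epsilon$. In both cases, (9) yields

$$|P_{\ell^*}-\bar h|\le\tfrac12|Z|+C_3\epsilon.$$

For $s\ge4C_3\epsilon$, the event $Z\le s/2$ therefore implies $P_{\ell^*}\le t$. For $s\le-4C_3\epsilon$, the event $P_{\ell^*}\le t$ implies $Z\le s/2$. By (5), $\mathbb EG$ has the sign of $s$ and absolute value at least $|s|/(2B)$.

At every level, $Y_\ell\ne0$ implies $|Z(u,\delta)|\le|s|+C\tau_\ell$. Using (6), $\tau_\ell\ge\epsilon$, and $|s|\ge\epsilon$, we obtain

$$\operatorname{Var}G\le\sum_\ell\frac{C(|s|+\tau_\ell)\epsilon^2}{C_4\tau_\ell\Lambda^2}\le\frac{Cs^2}{C_4\Lambda}.$$

Each centered summand is bounded by $2/M_\ell\le2|s|/(C_4\Lambda^2)$. Bernstein's inequality gives $\Pr\{sG\le0\}\le e^{-cC_4\Lambda}$. There are at most $C\epsilon^{-n-1}$ admissible pairs. For large $C_4$, part 1 thus fails with probability below $1/3$.

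The active count in a cell is binomial with mean at most $2BC_2\rho_\ell M_\ell$. This upper bound is at least $\Lambda^2$, because $\rho_\ell\ge\tau_\ell\ge\epsilon$. By Chernoff's bound, the count exceeds $m_\ell$ with probability at most $e^{-\Lambda^2/3}$. There are at most $2\epsilon^{-n}$ cells, so part 2 also fails with probability below $1/3$. □

The amount of data to be stored is of order

$$V:=w^{-n}+\sum_\ell\rho_\ell^{-n}m_\ell\le w^{-n}+C\Lambda^2\epsilon^{-2}\sum_\ell\tau_\ell^{1-\gamma}.$$

The largest term in the last sum occurs at an endpoint. By (8), $\epsilon^{-2}w^{1-\gamma}\asymp w^{-n}$. Consequently,

$$V\le C\Lambda^3\left(\epsilon^{-1-\gamma}+w^{-n}\right)\le C\Lambda^3\epsilon^{-\kappa}. \tag{10}$$

### B. Algorithm Executed by the Network

*Proof (Lemma 2):* We first build a circuit whose gates are affine maps, products of two numbers, and $x\mapsto x_+$. Its size counts gates and wires. For inputs in $\Gamma$, all numbers to be compared lie in $\mu\mathbb Z$, with $\mu=\epsilon^{k+3}$. Comparisons are then exact, since $\mathbb I\{x>0\}=(x/\mu)_+-(x/\mu-1)_+$ on $\mu\mathbb Z$.

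1) *Locate the input.* Compute the indicators of all cells of side $w$ and of all cells at each level. This has size $O(V)$.

2) *Read the stored data.* At level $\ell$, reserve $m_\ell$ slots for the active draws of the current cell. A slot holds an occupancy bit and the coefficients defining $P_\ell$ and, if $\ell>\ell_0$, $P_{\ell-1}$. Each entry is a linear combination of the $\rho_\ell^{-n}$ cell indicators. In the same way, read the left endpoint of $I(u^\circ)$ and the number

   $$M_{\ell_0}^{-1}\,\#\{i:\delta_{\ell_0,i}\text{ is active and }Z(u^\circ,\delta_{\ell_0,i})\le0\}.$$

   Both depend only on $u^\circ$. The total size is $O(V)$.

3) *Evaluate the models.* Compute the polynomial maxima in every slot. After this, a test of $G(u,t)<0$ has bounded depth and size $O(\sum_\ell m_\ell)$.

4) *Search.* Start with $I(u^\circ)$. Divide the current interval into $T$ equal parts with endpoints $t_0<\dots<t_T$, where $T$ is the smaller of $\rho_{\ell_0}^{-n}$ and the current length divided by $\epsilon$. Let $i$ be the number of $j\in\{1,\dots,T-1\}$ with $G(u,t_j)<0$, and pass to $[t_i,t_{i+1}]$. Stop at length $\epsilon$ and output the left endpoint.

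All lengths in step 4 are powers of two independent of $u$, and all tested pairs are admissible. The current interval stays within $4C_3\epsilon$ of $Q(u)$, by induction. Indeed, if $Q(u)<t_i-4C_3\epsilon$, then $i\ge1$ and Lemma 3 allows at most $i-1$ negative tests. If $Q(u)>t_{i+1}+4C_3\epsilon$, then $i+1\le T-1$ and the first $i+1$ tests are negative. Both contradict the definition of $i$. The output is therefore within $C\epsilon$ of $Q(u)$.

A round has size $O(\rho_{\ell_0}^{-n}\sum_\ell m_\ell)=O(V)$. As $\epsilon\to0$,

$$\frac{\log(C_1w/\epsilon)}{\log\rho_{\ell_0}^{-n}}\longrightarrow\frac{(n-1)(r-1)}{2n}<\frac r2.$$

Hence $\lceil r/2\rceil$ rounds suffice.

5) *Extend to the cube.* Put $\eta=\epsilon/(2n+1)$. Let $\pi$ equal $i\epsilon$ on $[i\epsilon,(i+1)\epsilon-\eta]$ for $0\le i<2^\Lambda$, be linear in the gaps, and be constant outside these intervals and gaps. It has a circuit of size $O(1/\epsilon)$. Run steps 1–4 on the $2n+1$ inputs $\pi(u+j\eta\mathbf 1)$, $0\le j\le2n$, with $\pi$ acting coordinatewise. Output the median.

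Each coordinate falls in a gap for at most one $j$. At least $n+1$ of these inputs thus lie in $\Gamma$, within $2\epsilon$ of $u$ in the maximum norm. Their outputs, and hence the median, are within $C\epsilon$ of $Q(u)$. A fixed circuit of maxima and minima computes the median.

The whole circuit has size $O(\Lambda^3\epsilon^{-\kappa})$ by (10), and its depth is bounded in terms of $n,n_h,r$. Call a quantity *polynomially bounded* if, for small $\epsilon$, it is at most $\epsilon^{-K}$ for some $K=K(n,n_h,r)$. The coefficients and fan-ins are polynomially bounded. Since the depth is bounded, so are all gate values on $\mathcal I$, and the Lipschitz constants of the gates within distance one of their exact inputs.

It remains to replace the gates by sigmoid nodes. For $\theta>0$,

$$x=\frac{4\sigma(\theta x)-2}{\theta}+O(\theta^2|x|^3),\qquad|x_+-x\sigma(x/\theta)|\le\theta,$$

$$x^2=\frac{\sigma(1+\theta x)-2\sigma(1)+\sigma(1-\theta x)}{\theta^2\sigma''(1)}+O(\theta^2x^4).$$

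Use the first formula at the output of each affine gate, and obtain products from $4xy=(x+y)^2-(x-y)^2$. Each gate becomes a bounded number of sigmoid nodes, and each wire becomes a bounded number of connections. Any fixed power of $\epsilon$ is attainable as the error per gate with polynomially bounded parameters. Errors are amplified only polynomially, so the total added error can be made at most $\epsilon$.

For large $W$, choose $\epsilon\asymp(\log^3W/W)^{1/\kappa}$ so that the size is at most $W$. Since $1/\epsilon\le W$, the network lies in $\mathcal N_{W,D_0}$ for a suitable $D_0(n,n_h,r)$. For the remaining $W$, use $H=0$ and $|Q|\le B$. □

## V. Lower Bounds

In this section, $\mathcal U=\mathcal I$, $n_h=1$, and $c_0=\min\{p,1-p\}/16$. An *instance* is a function $h$ together with a law of $\delta$.

### A. Optimality of the Exponents

A class $\mathcal F$ *shatters* a finite set $X$ *with margin* $t$ if there is $\varphi:X\to\mathbb R$ such that, for every $\chi\in\{-1,1\}^X$, some $f\in\mathcal F$ satisfies $\chi(f-\varphi)\ge t$ on $X$. Let $\operatorname{vc}(\mathcal F,t)$ be the largest size of such a set. We use the following result.

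*Lemma 4 (Mendelson and Vershynin [20, Th. 1]):* If the functions in $\mathcal F$ are bounded by one, then, for every probability measure and $0<t<1$, the $L^2$ covering number of $\mathcal F$ at radius $t$ is at most $(2/t)^{C\operatorname{vc}(\mathcal F,ct)}$. The constants are absolute.

**Theorem 3:** Fix $n,r,\alpha$ and a sufficiently large $B$. Consider the instances satisfying Assumption 3.

1) For every small $\epsilon$, there is $X\subset\mathcal I$ with $|X|\ge c\epsilon^{-\kappa}/\log(1/\epsilon)$ such that, for every $X'\subseteq X$, some instance has $Q\le-\epsilon$ on $X'$ and $Q\ge\epsilon$ on $X\setminus X'$.
2) Fix $D$. For all $N\ge1$, all large $W$, and every estimator $\hat H$ with values in $\mathcal N_{W,D}$, some instance satisfies, with probability at least $1/4$,

$$\|\hat H-Q\|_{\mathcal I}\ge c_D\left[(W\log^2W)^{-1/\kappa}+N^{-1/2}\right],$$

where $c_D>0$ may also depend on $D$.

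*Proof (Theorem 3):* *Instances.* Write $u=(u_1,u')$. Let $1/\rho$ be a large integer, and put $w=\rho^r$. Partition $[0,1]^{n-1}$ into cubes $E$ of side $\rho$, with concentric cubes $E'$ of side $\rho/2$. Let $\chi_E$ be rescaled copies of one smooth $[0,1]$-valued function, supported inside $E$ and equal to one on $E'$. For $n=1$, there is one cell and $\chi_E=1$.

Put $\Delta=8\pi w/\rho$ and $\Theta=\Delta\{0,\dots,q-1\}^{n-1}$, where either $q=1$ or $q=\lceil1/(4n\Delta)\rceil$. Let $m=|\Theta|$. For $\theta\in\Theta$, we have $0\le\theta\cdot u'\le1/4$. Write $y_\theta=u_1+\theta\cdot u'$.

Fix a nonzero smooth $\psi$ supported in $[0,1]$, with $\int\psi=0$ and $|\psi'|\le1/2$. For coefficients $\xi_{\theta,E,i}\in[-1,1]$, define

$$g_{\theta,E}(y)=w\sum_i\xi_{\theta,E,i}\,\psi(y/w-i),$$

where $i$ ranges over the integers with $[iw,(i+1)w]\subseteq[1/4,1]$. The number of coefficients is

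$$d\asymp m\rho^{1-n}w^{-1}=mw^{-1-\gamma}. \tag{11}$$

Set

$$\Xi_\theta(u',b)=b+\sum_E\chi_E(u')\left[(\mathrm{id}+g_{\theta,E})^{-1}(b)-b\right].$$

Then $\partial_b\Xi_\theta\in[2/3,2]$ and $|\Xi_\theta-b|\le w/4$.

Let $b$ have a continuous positive density, equal to $c_0$ on $[-4,4]$, with $\Pr\{b\le0\}=p$. Independently choose $\theta$ uniformly in $\Theta$ and toss a fair coin. According to the coin, take

$$h=b+y_\theta\qquad\text{or}\qquad h=\Xi_\theta(u',b)-y_\theta.$$

Since $w\rho^{-r}=1$, the smoothness condition holds with a constant independent of $\rho$ and $\xi$. For $|t|\le2$, with the inverse taken in $b$,

$$F(t,u)=p+\frac{c_0}{2m}\sum_\theta\left[t-y_\theta+\Xi_\theta^{-1}(u',t+y_\theta)\right].$$

The slope in $t$ lies in $[3c_0/4,5c_0/4]$, and $|F(0,u)-p|\le c_0/8$. Thus $|Q|<1$, and Assumption 3 holds for large $B$.

On $\Omega=[0,1]\times\bigcup_EE'$, we have exactly

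$$F(0,u)-p=\frac{c_0}2f_\xi(u),\qquad f_\xi(u):=\frac1m\sum_\theta g_{\theta,E}(y_\theta)\quad(u'\in E'). \tag{12}$$

Therefore $Q$ and $f_\xi$ have opposite signs there, and $|Q|\ge\frac25|f_\xi|$. The map $\xi\mapsto f_\xi$ is linear.

*Separation.* Each function $u_1\mapsto g_{\theta,E}(y_\theta)$ is supported in $[0,1]$ and has Fourier transform $\hat g_{\theta,E}(\lambda)e^{\mathrm i\lambda\theta\cdot u'}$. For $|\lambda|\ge1/(2w)$, these exponentials have the common coordinatewise period $2\pi/(|\lambda|\Delta)\le\rho/2$. They are orthogonal on any cube whose side is a multiple of that period, and $E'$ contains such a cube of side at least $\rho/4$.

The compactly supported primitive of $g=g_{\theta,E}$ vanishes on $w\mathbb Z$, so its $L^2$ norm is at most $w\|g\|_2$. The frequencies $|\lambda|<1/(2w)$ therefore carry at most one quarter of $\|g\|_2^2$. Plancherel's identity and (11) give

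$$\int_\Omega f_\xi^2\ge\frac{3(\rho/4)^{n-1}}{4m^2}\sum_{\theta,E}\|g_{\theta,E}\|_2^2\ge c\,\frac{w^2}{m}\,\frac{|\xi|_2^2}{d}. \tag{13}$$

By the Varshamov–Gilbert bound, there are at least $e^{d/8}$ sign vectors at pairwise Hamming distance at least $d/4$. By (13) and linearity, their functions $f_\xi/w$ are $cm^{-1/2}$-separated in $L^2$ of the uniform measure on $\Omega$. They are also bounded by one. By Lemma 4, the $f_\xi$ shatter a set $X$ of size at least $cd/\log(2m)$ with margin $cw/\sqrt m$.

If $\xi$ and $\xi'$ realize opposite patterns, then $(\xi-\xi')/2$ realizes the first pattern with $\varphi=0$. By (12), the quantile functions take every sign pattern on $X$ with $|Q|\ge cw/\sqrt m$.

Choose $\rho$ so that this margin is at least $\epsilon$ and $w/\sqrt m\asymp\epsilon$.

- For $q=1$, we obtain $w\asymp\epsilon$ and $d\asymp\epsilon^{-1-\gamma}$.
- For the other choice, $m\asymp w^{\gamma+1-n}$. Hence $\epsilon\asymp w^{(n+1-\gamma)/2}$ and $d\asymp w^{-n}\asymp\epsilon^{-2n/(n+1-\gamma)}$.

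The better choice proves part 1.

*Networks and samples.* Here constants may depend on $D$. There are at most $W^{CW}$ network graphs in $\mathcal N_{W,D}$. Changing each parameter by at most $\eta$ changes the output by at most $W^C\eta$, by induction over the layers. Thus the class has an $\epsilon/4$-net whose logarithmic size is at most $CW\log(W/\epsilon)$.

If every instance could be approximated within $\epsilon/2$, this net would realize all sign patterns on $X$. We would then have

$$c\epsilon^{-\kappa}/\log(1/\epsilon)\le CW\log(W/\epsilon).$$

This fails for large $W$ when $\epsilon$ is a sufficiently small constant multiple of $(W\log^2W)^{-1/\kappa}$.

Finally, take $h=\delta$, where $\delta$ is normal with variance one and mean $0$ or $N^{-1/2}$. The two sample laws have Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. Their quantiles differ by $N^{-1/2}$. Under one of them, any estimator errs by at least $N^{-1/2}/2$ with probability at least $1/4$. Taking the larger of the two lower bounds proves part 2. □

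*Remark 3:* Part 1 also applies when only the feasible set is approximated. Suppose that a family contains, for each instance, a set between $\{Q\le-\epsilon\}$ and $\{Q<\epsilon\}$. Then its VC dimension is at least $|X|$. A ReLU architecture of fixed depth has VC dimension $O(W\log W)$ [21]. It therefore needs $W\ge c_D\epsilon^{-\kappa}/\log^2(1/\epsilon)$ even with unrestricted weights.

### B. Limitation of a Single Hidden Layer

**Theorem 4:** There is $B=B(n,\alpha)$ with the following property. Fix $n'<n$ and $K>0$. For every sufficiently small $\epsilon$, there is an instance, affine in $u$ and satisfying Assumption 3 for every $r$, such that every network (3) with

$$\|H-Q\|_{\mathcal I}\le\epsilon,\qquad\sum_i|\beta_i|\le\epsilon^{-K}$$

has $S\ge\epsilon^{-n'}$. The $a_i$ and $b_i$ are unrestricted.

*Proof (Theorem 4):* *Instance.* Put $v=u-\frac12\mathbf 1$ and $R=c_1/\epsilon$, where $c_1>0$ is chosen last. Let $T$ be the inverse of $y\mapsto y+\sin(Ry)/(2R)$, so that $T'\in[2/3,2]$. Take $h=b-a\cdot v$, with $(a,b)$ drawn from the equal mixture of two laws.

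1) The vector $a$ is uniform on the $2n$ signed coordinate vectors. Independently, $b$ has distribution function $p+c_0(t-t^2/12)$ on $[-3,3]$.
2) The vector $a$ is zero, and $b$ has distribution function $p+c_0(3T(t)-t+t^2/12)$ on $[-2,2]$.

Both expressions are increasing with values in $(0,1)$, so they extend to distribution functions. With $y=|v|^2/(36n)$, we obtain $F(t,u)=p+\frac32c_0(T(t)-y)$ for $|t|\le2$. Assumption 3 follows, and

$$Q(u)=y+\frac{\sin(Ry)}{2R}.$$

Extend $Q$ to $\mathbb R^n$ by this formula. Fix a small $\eta\in(0,1/4)$, substitute $v=R^{-\eta}x$, and put

$$\nu=\frac{R^{1-2\eta}}{36n},\qquad f(x)=\sin(\nu|x|^2),\qquad\phi(x)=e^{-|x|^2}.$$

Then $Q=\nu|x|^2/R+f/(2R)$, and $H$ retains the form (3). Call a quantity *negligible* if it is $O(\nu^{-M})$ for every $M$, uniformly in the hidden parameters. The rescaled cube contains the ball $|x|\le R^\eta/2$. Gaussian decay and the bound on the $\beta_i$ give $\|\phi(H-Q)\|_2\le C\epsilon$ for small $\epsilon$.

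*A filtered Radon transform.* Fix a nonzero real smooth $\zeta$ supported in $(1,2)$. For $(\omega,s)\in\mathbb S^{n-1}\times\mathbb R$, define

$$\begin{aligned}\mathcal Tg(\omega,s)&=\int\widehat{\phi g}(\lambda\omega)\,\zeta(\lambda/\nu)e^{\mathrm i\lambda s}\,d\lambda\\&=\int\phi(x)g(x)\,\nu k_0\big(\nu(s-\omega\cdot x)\big)\,dx,\end{aligned} \tag{14}$$

where $k_0$ is a fixed Schwartz function. Plancherel's identity in polar coordinates, and the second formula, give

$$\|\mathcal Tg\|_2\le C\nu^{(1-n)/2}\|\phi g\|_2,\qquad\|\mathcal Tg\|_1\le C\|\phi g\|_1. \tag{15}$$

For a fixed polynomial $g$, $\mathcal Tg$ is negligible in $L^2$ and $L^\infty$.

The Gaussian integral gives, for some phase $\vartheta_\nu$,

$$\widehat{\phi f}(\lambda\omega)=\frac{\pi^{n/2}}{(1+\nu^2)^{n/4}}\,e^{-\lambda^2/(4+4\nu^2)}\sin\left(\vartheta_\nu-\frac{\nu\lambda^2}{4+4\nu^2}\right).$$

Van der Corput's lemma states that $|\int\chi e^{\mathrm i\varphi}|\le C\nu^{1/2}\int|\chi'|$ when $\chi$ is smooth with compact support and $|\varphi''|\ge c/\nu$. Apply it in (14), and then to the oscillating part of $\sin^2$ in Plancherel's identity. This yields

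$$\|\mathcal Tf\|_\infty^2\le C\nu^{1-n},\qquad\|\mathcal Tf\|_2^2\ge c\nu^{1-n}. \tag{16}$$

*One node.* Let $g(x)=\sigma(a\cdot x+b)$. We show that $\mathcal Tg$ is uniformly negligible outside a set of measure $C\nu^{-n+(n+2)\eta}$.

Suppose first that $|a|\le\nu^{1-\eta}$. The sigmoid is analytic and bounded by one on $|\operatorname{Im}z|\le1$. Shifting $x$ to $x-\mathrm i\nu^{\eta-1}\omega$ gives $|\widehat{\phi g}(\lambda\omega)|\le Ce^{-\nu^\eta}$ for $\lambda\ge\nu$. No exceptional set is needed.

Otherwise, put $\bar a=a/|a|$. If both $|\omega-\bar a|$ and $|\omega+\bar a|$ are at least $\nu^{\eta-1}$, integration orthogonally to $a$ gives $|\widehat{\phi g}(\lambda\omega)|\le Ce^{-c\nu^{2\eta}}$.

Now suppose that $|\omega\mp\bar a|<\nu^{\eta-1}$ and $\big|{\pm s}+b/|a|\big|\ge\nu^{3\eta-1}$. Up to a negligible error, the second integral in (14) can be restricted to $|x|\le\nu^\eta$ and $|s-\omega\cdot x|\le\nu^{\eta-1}$. There, $\bar a\cdot x=\pm s+O(\nu^{2\eta-1})$. Hence $a\cdot x+b$ has constant sign and absolute value at least $\nu^{2\eta}/2$. We may replace $g$ by the constant $0$ or $1$, whose transform is negligible.

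The remaining pairs $(\omega,s)$ have measure at most $C\nu^{(\eta-1)(n-1)}\nu^{3\eta-1}$, as required.

*All nodes.* Suppose that $S\le c_2\nu^{n-(n+2)\eta}$, and let $\mathcal G$ be the complement of the exceptional sets. For small $c_2$, (16) gives $\|\mathcal Tf\|_{L^2(\mathcal G)}\ge c\nu^{(1-n)/2}$.

On $\mathcal G$, the function $\mathcal TH$ is uniformly negligible. Its $L^1$ norm is at most $C\epsilon^{-K}$, so its $L^2(\mathcal G)$ norm is negligible too. Applying (15) to $H-Q$, we find

$$c\nu^{(1-n)/2}/R\le C\epsilon\,\nu^{(1-n)/2}+\text{a negligible term}.$$

The constants $c,C$ do not depend on $c_1$. For small $c_1$, this is impossible as $\epsilon\to0$. Thus $S>c_2\nu^{n-(n+2)\eta}$. Choosing $\eta$ with $(1-2\eta)(n-(n+2)\eta)>n'$ completes the proof. □

## VI. Conclusion

Under Assumption 3, the worst-case number of parameters needed to approximate the quantile function within $\epsilon$ is $\epsilon^{-\kappa}$ up to logarithms, for sigmoid networks of sufficiently large fixed depth with polynomially bounded parameters. The required number of samples is of order $\epsilon^{-2}$. When $n\ge2$ and $r>1$, the single-layer model with polynomially bounded output weights cannot attain this exponent.

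The exact logarithmic factor remains open. The constants depend on the dimension, and the results concern the best fit (4) rather than the time needed to train it.
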